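# How Far the Free Lunch Goes: Sharp Separation and Conditioning Thresholds for Every Activation and Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bi, Hui and Liu proved that a wide ReLU network sends two nearly parallel inputs to model gradients that form a larger angle. Their plots suggest the same for several other activations, up to about $30^\circ$. We ask for the largest angle up to which this holds regardless of activation and depth, and we determine it exactly for unit inputs at infinite width.

For a non-affine activation $\sigma$, either no acute angle is widened at all depths, or every angle up to $60^\circ$ is. The second case occurs exactly when $\mathbb E\sigma'(Z)^2\ge\mathbb E\sigma(Z)^2$. Each added layer then increases the gradient angle until it passes $60^\circ$. Every activation with $\sigma(0)=0$ belongs to the second case, and for this class the threshold is an explicit constant $\theta_*\approx65.85^\circ$. Both thresholds are optimal at every individual depth.

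We also prove that, in the second case, the neural tangent kernel (NTK) with all layers trained is better conditioned than a nonsingular Gram matrix $G$ whenever $\operatorname{tr}G/\lambda_{\max}(G)+4\lambda_{\min}(G)\le3$. The constant $3$ is optimal.

## 1 Introduction

An activation function changes the geometry in which gradient descent sees the data. A wide linear network maps inputs to model gradients without changing angles. Liu, Bi, Hui and Liu [1] showed that switching on ReLU enlarges small angles, and linked this *better separation* to a smaller NTK condition number.

Their separation theorem concerns ReLU and input angles $\theta\ll1$. Moderate angles and other activations are treated numerically. Their conditioning comparisons train only the first layer, or allow only two nearby data points.

In this paper, we ask how far the effect extends: **is there a universal angle below which separation improves, whatever the activation and the depth?**

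It is not clear that one exists, because the layers pull in opposite directions. In a ReLU network, the hidden representations of two inputs approach each other, so the last layer's gradients are *less* separated than the inputs. The first layer's gradients are more separated. The balance could depend on the depth and on every detail of the activation.

We show that the universal angle exists, and that its optimal value is the same at each depth. The main tool is a one-step inequality (Lemma A.1), which limits how fast a layer can lose its ability to decorrelate backpropagated signals.

*Connection with optimization.* The NTK condition number sets the worst-case rate of gradient descent in the kernel regime. Our results give conditions on the data under which the nonlinearity improves this rate at all depths.

**Contributions.**

- We characterize the activations that improve separation at all depths. For them, every added layer helps until the gradient angle passes $60^\circ$, and this value is optimal.
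- For activations with $\sigma(0)=0$, which include all those studied in [1], we find the optimal angle $\theta_*\approx65.85^\circ$.
- We give conditions with sharp constants for better NTK conditioning, with all layers trained and any number of data points.

Section 2 fixes the setting. Sections 3 and 4 treat separation and conditioning, Section 5 treats optimization, and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related work

The closest result for general activations is by Agarwal, Awasthi and Kale [2]. They show that the NTK condition number tends to one exponentially in depth when $\mathbb E\sigma(Z)=0$. Centering removes the competition between layers (Section 2.1), and it excludes ReLU and GeLU. Their extension to uncentered activations concerns the large-depth limit of the top-layer kernel.

The ratio $\mathbb E\sigma'^2/\mathbb E\sigma^2$ is the order–chaos parameter of Poole et al. [3]. Its effect on the NTK as depth tends to infinity is analyzed in [4, 5, 6]. The critical spectrum for ReLU-like activations is studied in [7]. These are large-depth estimates with constants that depend on the activation. Our inequalities compare the NTK with the input geometry at every finite depth, uniformly over activations.

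We use the dual activations of Daniely, Frostig and Singer [8]. Power series for the NTK are developed in [9]. Our extremal examples are nearly linear, in the spirit of the shaped activations of [10].

## 2 Setup and Preliminaries

**Neural network.** As in [1], the network has $L$ hidden layers of width $m$, no biases, and independent standard Gaussian weights:
$$\alpha^{(0)}=\mathbf x,\qquad \alpha^{(l)}=\sqrt{c_\sigma/m}\;\sigma(W^{(l)}\alpha^{(l-1)}),\qquad f(\mathbf x)=W^{(L+1)}\alpha^{(L)}.$$
Here $c_\sigma=1/\mathbb E\sigma(Z)^2$ and $Z\sim\mathcal N(0,1)$. Inputs have unit norm, and all layers are trainable. An *activation* is a non-affine, locally absolutely continuous function with polynomially bounded derivative.

**Dual activation.** Expand $\sqrt{c_\sigma}\,\sigma=\sum_ka_kH_k$ in orthonormal Hermite polynomials, and put
$$p_k=a_k^2,\qquad \psi(s)=\sum_{k\ge0}p_ks^k,\qquad \mu=\psi'(1)=\frac{\mathbb E\sigma'(Z)^2}{\mathbb E\sigma(Z)^2}.$$
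Then $\psi(1)=1$, and $p_k>0$ for some $k\ge2$.

**Model gradient angle and NTK.** Let $\mathbf x,\mathbf z$ form the angle $\theta$, and let $\rho=\cos\theta$. Starting from $\rho_0=\Theta_0=\rho$ and $T_0=1$, define
$$\rho_{l+1}=\psi(\rho_l),\qquad \Theta_{l+1}=\rho_{l+1}+\psi'(\rho_l)\Theta_l,\qquad T_{l+1}=1+\mu T_l. \tag{1}$$
As $m\to\infty$, we have $\langle\nabla f(\mathbf x),\nabla f(\mathbf z)\rangle\to\Theta_L$ and $\|\nabla f(\mathbf x)\|^2\to T_L$ in probability [11, 12]. We work in this limit. The *model gradient angle* $\phi_L$ is given by
$$\cos\phi_L=q_L(\rho):=\Theta_L/T_L,$$
so $\phi_0=\theta$.

By (1), $q_L$ is a power series with nonnegative coefficients and $q_L(1)=1$. For $L\ge1$, it is strictly convex on $[0,1]$. Since $|q_L(\rho)|\le q_L(|\rho|)$, lower bounds on the gradient angle at $\theta\le90^\circ$ also apply at $180^\circ-\theta$. We therefore take $\theta\le90^\circ$.

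**Condition number.** For $n\ge2$ inputs with Gram matrix $G$, the normalized NTK is $K=(q_L(G_{ij}))_{i,j}$. Both matrices have unit diagonal. We write $\kappa$ and $\kappa_0$ for the condition numbers of $K$ and $G$, and set
$$\lambda=\lambda_{\min}(G),\qquad R=\frac{\operatorname{tr}G}{\lambda_{\max}(G)}.$$
The number $R$ is the *effective rank* of the data.

### 2.1 Linear and centered activations: the baselines

A linear network has $q_L(\rho)=\rho$ and $K=G$. A centered activation has $q_L(0)=0$, so convexity gives $\phi_L>\theta$ for all acute $\theta$.

Every other activation has $q_L(0)>0$ for $L\ge1$. It brings orthogonal inputs closer together and worsens the conditioning of orthonormal data. A threshold is then unavoidable.

## 3 Separation thresholds in model gradient space

**General activations.** The first result compares consecutive depths.

**Theorem 3.1 (The $60^\circ$ law).** *Suppose $\mu\ge1$. For every $\theta\in(0,90^\circ]$ and every $L\ge0$,*
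$$\phi_{L+1}>\min\{\phi_L,\,60^\circ\}.$$

The gradient angle thus increases strictly with depth while it is at most $60^\circ$. Once it exceeds $60^\circ$, it stays above that value. Together with the known collapse for $\mu<1$ [4, 5], this gives a dichotomy.

**Corollary 3.2 (All or nothing).** *The following are equivalent.*

1. *Some $\theta\in(0,90^\circ]$ satisfies $\phi_L>\theta$ for all $L\ge1$.*
2. *Every $\theta\in(0,60^\circ]$ satisfies $\phi_L>\theta$ for all $L\ge1$.*
3. $\mathbb E\sigma'(Z)^2\ge\mathbb E\sigma(Z)^2$.

The logistic sigmoid and softplus fail the third condition, since both satisfy $0<\sigma'<\sigma$.

**Activations that vanish at the origin.** This class contains ReLU, leaky ReLU, ReLU$^2$, GeLU, SiLU, ELU and tanh. Put $\beta_j=\binom{2j}{j}4^{-j}$ and
$$S(\rho)=\sum_{j\ge1}\frac{\beta_j}{(2j+1)(\rho+\rho^2+\dots+\rho^{2j-1})}.$$
This function is continuous and strictly decreasing on $(0,1)$. Let $c\approx0.4091$ be the solution of $S(c)=1$, and set
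$$\theta_*=\arccos c\approx65.85^\circ.$$

**Theorem 3.3 (The universal angle).** *Suppose $\sigma(0)=0$. Then $\mu\ge1$, and for every $L\ge1$,*
$$\phi_L>\theta\quad\text{if }0<\theta<\theta_*,\qquad\qquad \phi_L\ge\theta_*\quad\text{if }\theta_*\le\theta\le90^\circ.$$

**Optimality.** Neither angle can be increased, even at a single prescribed depth.

**Proposition 3.4.** *Fix $L\ge1$. For each $\theta\in(60^\circ,90^\circ)$, some activation with $\mu=1$ has $\phi_L<\theta$. For each $\theta\in(\theta_*,90^\circ)$, some activation with $\sigma(0)=0$ has $\phi_L<\theta$.*

**Remark 3.5.** For ReLU with one hidden layer, (1) shows that an acute angle is widened exactly when $\tan\theta<2\theta$, that is, below about $66.8^\circ$. Asking for all depths and all activations with $\sigma(0)=0$ costs less than one degree.

## 4 Thresholds for better NTK conditioning

**From angles to eigenvalues.** The following bounds are standard consequences of the Schur product theorem. The first is the type of bound used in [2].

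**Proposition 4.1.** *With $\omega=q_L(0)$,*
$$\lambda_{\min}(K)\ge1-q_L(1-\lambda),\qquad \lambda_{\max}(K)\le\big(1+(R-1)\omega\big)\lambda_{\max}(G).$$

For $0<\lambda\le1$, the first bound is attained by two inputs with inner product $1-\lambda$. When $\mu\ge1$, Theorem 3.1 therefore shows that the worst-case smallest eigenvalue rises with every layer until it exceeds $1/2$.

**Theorem 4.2.** *Suppose either that $\mu\ge1$ and $\vartheta=60^\circ$, or that $\sigma(0)=0$ and $\vartheta=\theta_*$. Let $\lambda>0$ and $L\ge1$.*

1. *If $\lambda<1-\cos\vartheta$, then $\lambda_{\min}(K)>\lambda$.*
2. *If all pairwise input angles are below $\vartheta$, then $\kappa<\kappa_0$.*

*For each class of activations and each $L$, both statements fail if $\vartheta$ is increased.*

**Data of small effective rank.** An uncentered activation adds a constant component to the NTK, which can enlarge the top eigenvalue. The next result shows that this loss always comes with a proportional gain at the bottom of the spectrum.

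**Theorem 4.3.** *Suppose $\mu\ge1$ and $0<\lambda\le1/2$. For every $L\ge1$,*
$$\frac{\kappa}{\kappa_0}<\frac{1+(R-1)\,\omega}{1+(2-4\lambda)\,\omega},\qquad \omega=q_L(0).$$
*In particular, $\kappa<\kappa_0$ whenever $R+4\lambda\le3$. At no depth can $3$ be replaced by a larger constant.*

## 5 Consequence for optimization

For the square loss in the kernel regime, a gradient step multiplies the residual by $I-\eta K$. With the best constant step size, the worst-case contraction factor is $(\kappa-1)/(\kappa+1)$.

Whenever Theorem 4.2 or 4.3 gives $\kappa<\kappa_0$, this factor is strictly smaller than for the linear network, at every depth. In the examples proving sharpness, it is strictly larger.

## 6 Conclusion and discussions

Better separation holds at all depths for every activation with $\mu\ge1$, and for no other. Its optimal range is $60^\circ$ in general and $\theta_*$ when $\sigma(0)=0$.

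The results concern unit inputs and infinite width. For fixed data, activation and depth, each strict inequality also holds with probability tending to one as $m\to\infty$.

We have not decided whether the layer-by-layer monotonicity of Theorem 3.1 extends to $\theta_*$ when $\sigma(0)=0$. We also do not claim that the coefficient $4$ in Theorem 4.3 is optimal.

## Appendix A. Properties of the function $\psi$

Assume $\gamma:=\mu-1\ge0$, so that $T_{l+1}\ge T_l+1$. On $[0,1]$, define
$$h(s)=\psi(s)-s,\qquad e(s)=1-\psi'(s),\qquad b(s)=\mu-\psi'(s)=e(s)+\gamma.$$
The function $h$ is convex. The function $b$ is concave and strictly decreasing, with $b(1)=0$. For $s<1$,
$$h(s)=\int_s^1e\le\int_s^1b<(1-s)\,b(s). \tag{2}$$
For any real $a$, expanding the series gives
$$a\,b(s)-h(s)=\sum_{k\ge2}p_k(1-s^{k-1})(ak+s)-(1-s)p_0. \tag{3}$$

The map $\psi$ is strictly increasing and sends $[0,1)$ into itself. Hence the orbit $(\rho_l)$ of $\rho\in[0,1)$ is strictly increasing if $h(\rho)>0$, and nonincreasing otherwise.

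**Lemma A.1.** *Let $0\le x<y=\psi(x)<1$ and $t=(y-x)/(1-x)$. Then $0<e(x)\le1$, and*
$$e(y)\ge(1-2t)\,e(x)+2t^2\quad\text{if }t\le\tfrac12,\qquad\qquad e(y)\ge\tfrac12\quad\text{if }t\ge\tfrac12.$$
*In both cases, $e(y)\ge e(x)-e(x)^2/2$.*

*Proof.* The function $\psi'$ is nonnegative, increasing and convex, and $\int_x^1\psi'=1-y$. Its mean on $[x,1]$ is therefore $1-t$. Hence $0\le\psi'(x)\le\psi'(\frac{1+x}2)\le1-t$, by Jensen's inequality.

If $t\le1/2$, then $y=(1-2t)x+2t\cdot\frac{1+x}2$ is a convex combination. Thus $\psi'(y)\le(1-2t)\psi'(x)+2t(1-t)$, which is the first bound.

If $t\ge1/2$, then $[2y-1,1]\subset[x,1]$. Thus $1-y\ge\int_{2y-1}^1\psi'\ge2(1-y)\psi'(y)$, which is the second bound.

Finally, $(1-2t)v+2t^2=v-v^2/2+2(t-v/2)^2$, and $1/2\ge v-v^2/2$, for every $v$. ∎

For a level $r\ge0$, define
$$\delta_l(r)=r\,T_l\,b(\rho_l)-(\rho_{l+1}-r).$$
Writing $q_l=q_l(\rho)$, recursion (1) becomes
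$$T_{l+1}(r-q_{l+1})=\psi'(\rho_l)\,T_l(r-q_l)+\delta_l(r). \tag{4}$$

**Lemma A.2.** *Suppose $x=\rho_{l-1}<y=\rho_l$ and $0\le r\le y$. Then*
$$\frac{\delta_l(r)}{b(y)}-\frac{\delta_{l-1}(r)}{b(x)}\ \ge\ r-\frac{h(y)}{b(y)}-\frac{y-r}{2-e(x)}\ >\ 2r-1.$$

*Proof.* The left side equals
$$r(T_l-T_{l-1})-\frac{h(y)}{b(y)}-(y-r)\Big(\frac1{b(y)}-\frac1{b(x)}\Big).$$
Since $b=e+\gamma$ with $\gamma\ge0$, Lemma A.1 gives
$$\frac1{b(y)}-\frac1{b(x)}\le\frac1{e(y)}-\frac1{e(x)}\le\frac1{2-e(x)}\le1.$$
This proves the first inequality. The second follows from (2). ∎

## Appendix B. Proofs for general activations

### B.1 Proof of Theorem 3.1

Let $r\in[1/2,1)$. We make two observations.

(i) *If $\rho_l\le r$, then $\delta_l(r)>0$.* By monotonicity and (2),
$$\delta_l(r)\ge r\,b(r)-h(r)>(2r-1)b(r)\ge0.$$

(ii) *If $\delta_{l-1}(r)\ge0$, then $\delta_l(r)>0$.* By (i), we may assume $\rho_l>r$. For an increasing orbit, apply Lemma A.2. For a nonincreasing orbit, $T_lb(\rho_l)$ is strictly increasing and $\rho_{l+1}$ is nonincreasing, so $\delta_l(r)>\delta_{l-1}(r)$.

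Put $r_l=\max\{q_l,1/2\}<1$. We show by induction that $\delta_l(r_l)>0$. By (4), this implies $q_{l+1}<r_l$, which is the theorem.

The case $l=0$ is (i). Assume the claim for $l$. By (ii), it suffices to show $\delta_l(r_{l+1})\ge0$.

If $q_l\le1/2$, then $r_{l+1}=r_l$, and we are done. Otherwise $q_{l+1}\le r_{l+1}\le q_l$, and (4) gives
$$\delta_l(r_{l+1})=T_{l+1}(r_{l+1}-q_{l+1})+\psi'(\rho_l)T_l(q_l-r_{l+1})\ge0.\qquad∎$$

### B.2 Proof of Corollary 3.2

Theorem 3.1 and induction on $L$ give $3\Rightarrow2$. The implication $2\Rightarrow1$ is immediate.

If $\mu<1$, then $1-\rho_{l+1}\le\mu(1-\rho_l)$, so $\rho_l\to1$. By (1), both $\Theta_l$ and $T_l$ tend to $1/(1-\mu)$. Hence $\phi_L\to0$, and statement 1 fails. ∎

## Appendix C. Proofs for activations that vanish at the origin

### C.1 Preliminary results

The first lemma is proved in Appendix F.

**Lemma C.1.** *We have $0.409<c<0.41$. If $\sigma(0)=0$, then:*

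- (a) $\gamma\ge0$;
- (b) $h(c)\le c\,b(c)$;
- (c) $h(0.7)\le0.21\,b(0.7)$;
- (d) $\psi(c)\le0.718+\frac98\gamma$.

Part (a) is the classical Gaussian Poincaré inequality on a half-line with a zero boundary value.

**Lemma C.2.** *Suppose $\sigma(0)=0$ and $y=1-u\in[0.7,1)$. Then*
$$\frac{h(y)}{b(y)}\le\min\{\,0.036+0.58u,\ \ 0.02+0.658u\,\}.$$

*Proof.* Integration by parts, applied to each monomial of $\psi$, gives
$$P(y):=\frac{u\,b(y)-h(y)}{u^2}=\frac\gamma u+\int_0^1v\,\psi''(1-uv)\,dv,$$
$$V(y):=\frac{2h(y)-u\,b(y)}{u}=-2\gamma+\int_y^1\frac{s-y}{1-y}(1-s)\psi'''(s)\,ds.$$
So $P$ is nondecreasing in $y$, and $V$ is nonincreasing. The inequality $V\le0.4P$ is equivalent to
$$\frac{h(y)}{b(y)}\le A(u):=\frac u2+\frac{0.1u}{u+0.2}.$$
It holds at $y=0.7$ by Lemma C.1(c), and hence for all larger $y$.

The first stated bound is the tangent to the concave function $A$ at $u=0.3$. The second reduces to $0.158u^2-0.0484u+0.004\ge0$, which holds because the discriminant is negative. ∎

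### C.2 Proof of Theorem 3.3

It suffices to prove $q_L(c)\le c$. Strict convexity and $q_L(1)=1$ then give $q_L(\rho)<\rho$ on $(c,1)$, and monotonicity gives $q_L\le c$ on $[0,c]$.

Start the orbit at $\rho_0=c$, and write $\delta_l=\delta_l(c)$. By (4), it is enough to show that $\delta_l\ge0$ for all $l$. This is clear for a nonincreasing orbit, so assume the orbit increases.

We use induction on $l$. Put $y=\rho_l$, $u=1-y$ and $y_0=(1+c)/2>0.7$. Then
$$\delta_l=b(y)\Big(cT_l-\frac{h(y)}{b(y)}\Big)-y+c. \tag{5}$$

**Case 1: $y\le y_0$.** This includes $l=0$. Consider the convex function
$$\Phi(s)=h(c)+h(s)-2c\,b(s).$$
Lemma C.1(b) gives $\Phi(c)\le0$. By (2) and the concavity of $b$, we have $h(c)\le(1-c)b(y_0)$. Lemma C.2 gives $h(y_0)\le0.21\,b(y_0)$. Thus $\Phi(y_0)\le(1.21-3c)b(y_0)<0$, and so $\Phi(y)\le0$.

The ratio $h(\rho_{i+1})/h(\rho_i)$ is the slope of the chord of $\psi$ over $[\rho_i,\rho_{i+1}]$, so it is nondecreasing in $i$. The sequence $h(\rho_i)$ is therefore log-convex, and hence convex. Consequently,
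$$\rho_{l+1}-c=\sum_{i=0}^lh(\rho_i)\le(l+1)\frac{h(c)+h(y)}2\le c\,T_l\,b(y).$$

In the remaining cases $y>y_0$, so $u<0.3$ and Lemma C.2 applies.

**Case 2: $l=1$.** Since $y>y_0$, Lemma A.1 applies at $x=c$ with $t>1/2$. It gives $b(y)\ge\frac12+\gamma$. Also $T_1=2+\gamma$. By (5) and the first bound of Lemma C.2,
$$\delta_1\ge(\tfrac12+\gamma)(0.202+0.58y+0.409\gamma)-y+0.409\ge0.51-0.71y+0.81\gamma.$$
Lemma C.1(d) gives $0.71y\le0.50978+0.8\gamma$. Hence $\delta_1>0$.

**Case 3: $l\ge2$ and $e(\rho_{l-1})\le0.48$.** Here $1/(2-e(\rho_{l-1}))<0.658$. Lemmas A.2 and C.2 give
$$\frac{\delta_l}{b(y)}-\frac{\delta_{l-1}}{b(\rho_{l-1})}\ge c-0.02-0.658(1-y)-0.658(y-c)=1.658c-0.678>0.$$
The induction hypothesis now gives $\delta_l>0$.

**Case 4: $l\ge2$ and $e(\rho_{l-1})>0.48$.** Apply Lemma A.1 at $x=\rho_{l-1}$, with the corresponding $t$.

If $t\ge1/2$, then $T_lb(y)\ge3/2$. If $l\ge3$, then $T_lb(y)\ge4(0.48-0.48^2/2)>1.45$. In either situation, $\delta_l>2.45c-1>0$.

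It remains to treat $l=2$ with $t<1/2$. Lemmas A.1 and C.1(d) give
$$b(y)-\gamma\ge0.48(1-2t)+2t^2\ge B:=0.31+0.2t,$$
$$u=(1-t)(1-\rho_1)\ge0.282(1-t)-\tfrac98\gamma.$$
Note that $1.207-0.658u\ge1$ and $0<1-0.658B<0.8$. Using (5), $T_2\ge3$ and Lemma C.2, we obtain
$$\begin{aligned}
\delta_2&\ge b(y)(1.207-0.658u)+u-0.591\\
&\ge1.207B+(1-0.658B)\,u+\gamma-0.591\\
&\ge1.207B+0.282(1-t)(1-0.658B)-0.591\\
&\ge0.007-0.021t+0.037t^2.
\end{aligned}$$
The last quadratic has negative discriminant, so it is positive. ∎

## Appendix D. Proof of Proposition 3.4

Let $\tau$ be a nonconstant even polynomial with $\mathbb E\tau(Z)^2=1$. Let $\chi$ be its dual activation, with associated functions $h_\chi$ and $b_\chi$. The activation
$$\sigma_\varepsilon(z)=\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,\tau(z)$$
has dual $(1-\varepsilon)s+\varepsilon\chi(s)$. Thus $h=\varepsilon h_\chi$ and $b=\varepsilon b_\chi$.

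Fix $\rho\in[0,1)$, and put $D(\rho)=\rho\,b_\chi(\rho)-h_\chi(\rho)$. As $\varepsilon\to0$, we have $\rho_l\to\rho$, $T_l\to l+1$ and $\psi'(\rho_l)\to1$. Hence
$$\delta_l(\rho)=\rho T_lb(\rho_l)-\sum_{i\le l}h(\rho_i)=\varepsilon(l+1)D(\rho)+o(\varepsilon).$$
Iterating (4) gives
$$\rho-q_L(\rho)=\tfrac12\varepsilon L\,D(\rho)+o(\varepsilon). \tag{6}$$
It therefore suffices to find $\tau$ in the relevant class with $D(\rho)<0$.

**The class $\mu=1$.** For $\rho<1/2$, take $\tau=\sqrt{1-1/N}+H_N/\sqrt N$ with $N$ even. Then $\chi(s)=1-1/N+s^N/N$, so $\mu=1$. As $N\to\infty$, $D(\rho)\to2\rho-1<0$.

**The class $\sigma(0)=0$.** For $0<\rho<c$, put $w_j=(2j+1)(\rho+\dots+\rho^{2j-1})$. Since $S(\rho)>1$, some partial sum $S_N=\sum_{j=1}^N\beta_j/w_j$ exceeds $1$. Take
$$\tau\ \propto\ S_N-\sum_{j=1}^N\frac{H_{2j}(0)}{w_j}H_{2j}.$$
Since $H_{2j}(0)^2=\beta_j$, we have $\tau(0)=0$. By (3), $D(\rho)$ is a positive multiple of $S_N-S_N^2<0$. ∎

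## Appendix E. Proofs for NTK conditioning

### E.1 Proof of Proposition 4.1 and Theorem 4.2

Apply $q_L$ entrywise to $G-\lambda I\succeq0$. By the Schur product theorem, the result $K-(1-q_L(1-\lambda))I$ is positive semidefinite.

The same theorem gives $G^{\circ k}\preceq\lambda_{\max}(G)I$ for every entrywise power with $k\ge1$. Hence $\lambda_{\max}(K)\le\omega n+(1-\omega)\lambda_{\max}(G)$. This proves Proposition 4.1.

Section 3 shows that $q_L(\rho)<\rho$ for $\cos\vartheta<\rho<1$. Taking $\rho=1-\lambda$ proves part 1 of Theorem 4.2.

In part 2, we have $\lambda\le1-G_{12}<1-\cos\vartheta$, so part 1 applies. Also $0\le K_{ij}\le G_{ij}$ for all $i,j$, so $\lambda_{\max}(K)\le\lambda_{\max}(G)$.

For sharpness, take two inputs at an angle just above $\vartheta$, and an activation from Proposition 3.4. The eigenvalues $1\pm\rho$ become $1\pm q_L(\rho)$, where $q_L(\rho)>\rho>0$. ∎

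### E.2 Proof of Theorem 4.3

Put $\rho=1-\lambda\ge1/2$. By Proposition 4.1, it suffices to show that
$$\rho-q_L(\rho)>2\lambda(1-2\lambda)\,q_L(0). \tag{7}$$
Let $z_l=\psi^{\circ l}(0)$ be the orbit of $0$.

**Step 1: $\delta_l(\rho)>(1-2\lambda)(l+1)b(\rho_l)$.** For $l=0$, this follows from (2). For an increasing orbit, sum Lemma A.2 with $r=\rho$. For a nonincreasing orbit, use $\delta_l(\rho)\ge\rho T_lb(\rho_l)$ and $\rho>1-2\lambda$.

**Step 2: $(l+1)b(\rho_l)\ge2\lambda z_{l+1}$.** The function $\lambda\mapsto b(\psi^{\circ l}(1-\lambda))$ is concave and vanishes at $0$. We may therefore take $\lambda=1/2$ in this step.

Set $M_l=\int_{1-p_0}^1s^l\,ds\le1$. Convexity gives $1-\psi(s)\ge(1-p_0)(1-s)$, so
$$z_{l+1}\le1-(1-p_0)^{l+1}=(l+1)M_l.$$
It remains to show $b(\rho_l)\ge M_l$. For $l=0$, concavity gives $b(1/2)\ge\int_0^1b=\gamma+p_0\ge M_0$. If the orbit is nonincreasing, this settles every $l$.

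Otherwise, Lemma A.1 gives $b(\rho_{l+1})\ge F(b(\rho_l))$, where $F(v)=v-\frac12\min\{v,1\}^2$ is nondecreasing. Moreover,
$$\tfrac12M_l^2=\int_{1-p_0}^1s^l\int_s^1v^l\,dv\,ds\le\int_{1-p_0}^1s^l(1-s)\,ds=M_l-M_{l+1}.$$
Thus $F(M_l)\ge M_{l+1}$, and induction completes the step.

**Step 3: comparison.** Put $Y_l=T_l(\rho-q_l(\rho))$ and $X_l=T_lq_l(0)$. Then $X_0=Y_0=0$, and by (1) and (4),
$$Y_{l+1}=\psi'(\rho_l)Y_l+\delta_l(\rho),\qquad X_{l+1}=\psi'(z_l)X_l+z_{l+1}.$$
We have $\psi'(\rho_l)\ge\psi'(z_l)\ge0$. Steps 1 and 2 give $\delta_l(\rho)>2\lambda(1-2\lambda)z_{l+1}$. Induction proves (7).

**Sharpness.** Take three mutually orthogonal pairs of inputs, with inner product $\rho=1-\lambda$ inside each pair. Then $\kappa_0=(2-\lambda)/\lambda$ and $R=6/(2-\lambda)$. So $R+4\lambda\to3$ as $\lambda\to0$.

The numbers $1+q_L(\rho)+4q_L(0)$ and $1-q_L(\rho)$ are eigenvalues of $K$. Use $\sigma_\varepsilon$ from Appendix D with $\chi(s)=(1+s^2)/2$, so that $\mu=1$. With $\varepsilon'=\varepsilon L/4$, equation (6) gives
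$$q_L(0)=\varepsilon'+o(\varepsilon),\qquad q_L(\rho)=\rho-\varepsilon'\lambda(2-3\lambda)+o(\varepsilon).$$
Therefore, for fixed $\lambda$ and small $\varepsilon$,
$$\frac\kappa{\kappa_0}\ge1+\frac{6\lambda}{2-\lambda}\,\varepsilon'+o(\varepsilon)>1.\qquad∎$$

## Appendix F. Technical proofs

### F.1 Proof of Lemma C.1

The Hermite series of $\sigma$ converges in the Gaussian Sobolev norm, and hence uniformly on $[-1,1]$. Thus $\sigma(0)=0$ means $a_0=-\sum_{j\ge1}a_{2j}H_{2j}(0)$. For positive weights $w_k$, Cauchy–Schwarz gives
$$p_0\le\Big(\sum_{j\ge1}\frac{\beta_j}{w_{2j}}\Big)\sum_{k\ge2}w_kp_k. \tag{8}$$

We use the convex function
$$J(x)=\sum_{j\ge1}\frac{\beta_j}{2j+x}=\int_0^1s^{x-1}\big((1-s^2)^{-1/2}-1\big)\,ds,\qquad x>-2.$$
Its values at $x=-1,0,1,3,4$ are $1$, $\ln2$, $\frac\pi2-1$, $\frac\pi4-\frac13$ and $\frac5{12}$, respectively.

**Location of $c$.** After rearranging, $S(\rho)-1$ has the sign of
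$$\frac\pi2-1+\sum_{j\ge2}\frac{\beta_j}{2j+1}\,\frac{\rho^{2j-1}}{1-\rho^{2j-1}}-\frac{5\rho}{6(1-\rho)}.$$
At $\rho=0.409$, keeping two terms of the sum shows that this exceeds
$$0.57079+0.00550+0.00051-0.57671>0.$$
Each term of the sum is at most $\rho^2$ times the previous one. So at $\rho=0.41$, the expression is less than $0.5708+0.0056/0.83-0.579<0$.

**Part (a).** Take $w_k=k-1$ in (8). Since $J(-1)=1$, we get $p_0\le\sum_{k\ge2}(k-1)p_k$. This says $\gamma\ge0$.

**Part (b).** Take $w_k=(k+1)(c+\dots+c^{k-1})$. Use $S(c)=1$ and (3) with $a=s=c$.

**Part (c).** Take $w_k=0.7\,(1-0.7^{k-1})(k+\frac{10}3)$. By (3) and (8), it suffices to show that
$$J(\tfrac{10}3)+\sum_{j\ge1}\frac{\beta_j}{2j+10/3}\,\frac{0.7^{2j-1}}{1-0.7^{2j-1}}\le0.7.$$
Convexity gives $J(\frac{10}3)\le\frac23J(3)+\frac13J(4)<0.4403$. The first three terms of the sum are below $0.2188$, $0.0267$ and $0.0068$. Each later term is at most $0.49$ times the previous one. The total is less than
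$$0.4403+0.2188+0.0267+0.0068/0.51<0.7.$$

**Part (d).** Put $w_k=\frac98k-0.407-0.41^k$, which is positive for $k\ge1$. Then
$$0.718+\tfrac98\gamma-\psi(0.41)=\sum_{k\ge1}w_kp_k-1.407\,p_0.$$
We have $\beta_1/w_2<0.2986$ and $\beta_2/w_4<0.0923$. For $j\ge3$, we have $w_{2j}\ge\frac98(2j-0.37)$, so by convexity
$$\frac1{w_{2j}}\le\frac89\Big(\frac{0.63}{2j}+\frac{0.37}{2j-1}\Big).$$
The values of $J(0)$ and $J(-1)$ now give
$$\sum_{j\ge3}\frac{\beta_j}{w_{2j}}\le\frac89\Big(0.63\big(\ln2-\tfrac{11}{32}\big)+0.37\cdot\tfrac38\Big)<0.3191.$$
Hence $\sum_j\beta_j/w_{2j}<0.71<1/1.407$. By (8), $\psi(c)\le\psi(0.41)\le0.718+\frac98\gamma$. ∎
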